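# WHERE DUAL MEMORY RETRIEVAL CONVERGES: SHARP THRESHOLDS FOR ALIGNMENT AND COLLAPSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The spectral family of dual memory retrieval moves two views of each image using two powers of their second moment. Its existing stability result tests an empty direction at a configuration whose views coincide, and it leaves the basins of attraction open. We study the full flow of $B$ pairs in dimension $d$, without statistical assumptions. When the positive is retrieved at exponent zero and $B\ge d$, almost every trajectory converges to a full-rank configuration, at every weight on the potential term. If $d\ge4$ and $B\ge d+2$, that limit is aligned and isotropic. For every $(B,d)$ we find the exact weight, possibly infinite, above which attractors with negatively correlated views appear. When the positive is retrieved at a positive exponent and the view at a larger one, almost every unweighted trajectory converges to a configuration whose rank is bounded in terms of the exponents alone. For the reverse order, one scalar comparison decides whether convergence to a degenerate configuration has positive probability.

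## 1 INTRODUCTION

Contrastive learning has to bring two views of an image together while keeping the representations spread out. Dual memory retrieval (Anonymous, 2027), which we call DMR, obtains both effects from a difference of two retrievals. On its spectral family, a view $z$ with positive $z^+$ receives the gradient $\beta F^{\tau+\Delta\tau}z-F^\tau z^+$, where $F$ is a regularized second moment of the batch.

The central stability result of DMR is its Corollary 1. It takes $\beta=1$, coinciding views and equally occupied directions. Empty directions are then unstable for $\tau=0$. For $\tau>0$, small regularization and at least two occupied directions, they are stable when $\Delta\tau>0$ and unstable when $\Delta\tau<0$.

These local statements do not say where a trajectory ends. The strongest grade of resistance to collapse in DMR, called L3, asks that only a null set of initial conditions be attracted to degenerate configurations. DMR lists it as open, together with the effect of batches smaller than the dimension.

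We address both questions for free representations of a fixed batch. The two views move separately, and this changes the answer: the flow can have attractors that an analysis of coinciding views cannot detect.

**Contributions.**

- At $\tau=0$ we prove L3 for every $B\ge d$ and every weight. For all $(B,d)$ we describe almost every limit below an explicit threshold $\beta_c$, and we show that the description fails above it (Theorem 1).
- At $\tau>0$, $\Delta\tau>0$ and $\beta\le1$ we replace local stability by almost sure convergence to bounded rank, at every regularization (Theorem 2).
- We give a criterion for a uniform configuration to attract an open set of unaligned initial conditions, and a dichotomy for the reverse order (Theorems 3 and 4).

## 2 RELATED WORK

**Contrastive learning.** The spectral family contains idealized forms of the spectral contrastive loss (HaoChen et al., 2021), DirectPred (Tian et al., 2021) and DirectCopy (Wang et al., 2021). The last two papers analyze the eigenvalues of linear encoders. Lee et al. (2025) study losses whose optima fail to align positive pairs. Sepanj et al. (2026) show that point collapse is a strict saddle of a spectral objective on view centroids. The thrust, its turning point and the two inequalities of Theorem 3 come from DMR (Propositions 26, 28 and 29). There the views coincide, and the upper bound on a stable rank relies on an approximate factorization of fourth moments.

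**Frame potentials.** With coinciding views and exponents $(0,1)$, the flow descends the frame potential. Its local minimizers are global (Benedetto & Fickus, 2003), and Massey et al. (2016) treat general strictly convex potentials. Mixon et al. (2021) prove that its gradient flow sends every full-spark frame with $B>d$ to a tight frame. That special case of Theorem 1 is therefore known. We borrow from Benedetto and Fickus the idea of turning a linear dependence into a descent direction. Coupling the vectors in pairs can obstruct this direction, and Theorem 1 determines when the obstruction creates an attractor.

## 3 LIMITS OF THE SPECTRAL FLOW

### 3.1 The flow

Fix integers $B,d\ge2$ and reals $\epsilon,\beta>0$, $\tau\ge0$ and $\tau+\Delta\tau>0$. A *configuration* is a point $(z_i,z_i^+)_{i\le B}$ of $\mathcal M=(\mathbb S^{d-1})^{2B}$. Put
$$u_i=\tfrac12(z_i+z_i^+),\qquad v_i=\tfrac12(z_i-z_i^+),\qquad S=\sum_i(u_iu_i^\top+v_iv_i^\top).$$
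The second moment of the $2B$ views is $\Sigma=S/B$. The *rank* of the configuration is the rank of $S$, and the configuration is *degenerate* if this is below $d$. It is *aligned* if every $v_i$ vanishes. The aligned configurations form a submanifold $\mathcal A$. The cosine of pair $i$ is $\langle z_i,z_i^+\rangle=|u_i|^2-|v_i|^2$.

Define
$$\lambda(s)=\frac{s/B+\epsilon}{1+d\epsilon},\qquad p=\lambda^\tau,\qquad q=\beta\lambda^{\tau+\Delta\tau},\qquad h=p-q .$$
The memory state is $F=\lambda(S)$, which has trace one, and $h$ is the *thrust*. With $P=p(S)$, $Q=q(S)$ and $\Pi_z=I-zz^\top$, the flow of DMR is
$$\dot z_i=-\Pi_{z_i}(Qz_i-Pz_i^+),\qquad \dot z_i^+=-\Pi_{z_i^+}(Qz_i^+-Pz_i).\tag{1}$$
"Almost every trajectory" refers to the uniform measure on initial conditions in $\mathcal M$, unless we say otherwise.

### 3.2 The positive at exponent zero

Let $\tau=0$, so that $\Delta\tau>0$.

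**Definition 1 (Balanced configurations).** The *balanced* configurations are the following.

- **(a)** If $B\ge d$, they are the aligned configurations with $\Sigma=I/d$.
- **(b)** If $B<d$ and $q(1)-q(0)\le2$, they are the aligned configurations with orthonormal $z_1,\dots,z_B$.
- **(c)** If $B<d$ and $q(1)-q(0)>2$, put $r=\min(B,d-B)$, and let $t\in(0,\frac12)$ be the unique root of $q(1-t)-q(Bt/r)=2$. We require the $u_i$ to be pairwise orthogonal with $|u_i|^2=1-t$. We also require $\sum_iv_iv_i^\top$ to be $Bt/r$ times the projection onto an $r$-dimensional space orthogonal to all the $u_i$.

In case (c) every pair has cosine $1-2t>0$.

**Definition 2 (Critical weight).** The size $(B,d)$ is *exceptional* if
$$d\in\{2,\ B-1,\ B,\ B+1,\ 2B-2,\ 2B-1\}\quad\text{or}\quad(B,d)\in\{(5,3),(5,7)\}.$$
For $d<2B$, put $k=|B-d|$ and
$$\begin{aligned}
\underline s&=\frac{k+1}2,&\overline s&=\frac{B-\underline s}{d-1}&&\text{if }B\ge d,\\
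\overline s&=\frac{k+1}{2k},&\underline s&=\frac{B-(B-1)\overline s}{k+1}&&\text{if }B<d.
\end{aligned}$$
The *critical weight* is
$$\beta_c=\frac{2}{\lambda(\overline s)^{\Delta\tau}-\lambda(\underline s)^{\Delta\tau}}$$
for exceptional sizes, and $\beta_c=\infty$ for all others.

Exceptional sizes have $0<\underline s<\overline s<B$ (Appendix B.3), so $\beta_c>2$ in every case.

**Theorem 1 (Limits at exponent zero).** *Let $\tau=0$. Every trajectory of (1) converges.*

1. *For almost every trajectory, the limit has rank $\min(B,d)$ if $q(1)-q(0)\le2$, and rank $\min(2B,d)$ otherwise. If $B\ge d$, it satisfies $\Sigma\succeq I/(2d)$.*
2. *If $\beta<\beta_c$, almost every trajectory converges to a balanced configuration.*
3. *If $\beta>\beta_c$, a non-empty open set of initial conditions leads to limits in which $|B-d|+1$ pairs have negative cosine. These limits are not balanced.*

Part 1 proves L3 for $B\ge d$. Part 2 covers the unweighted flow at every size, and it covers every weight when $d\ge4$ and $B\ge d+2$. The proof is in Appendix B.

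### 3.3 The positive at a positive exponent

**Theorem 2 (Almost sure rank bound).** *Let $\tau>0$, $\Delta\tau>0$ and $\beta\le1$. For every $B$, $d$ and $\epsilon$, almost every trajectory converges to an aligned configuration of rank at most*
$$\left\lceil\big(\beta(1+\Delta\tau/\tau)\big)^{1/\Delta\tau}\right\rceil .$$
*With at most one exception, the non-zero eigenvalues of the limit are equal. At exponents $(1,2)$ with $\beta=1$ and $d\ge3$, the limit has rank one. For $\beta>1$, the convergence, the rank bound and the statement on eigenvalues hold for almost every initial condition in $\mathcal A$.*

For $1\le n\le\min(d,B-1)$, let $\mathcal U_n$ be the set of aligned configurations for which $S$ is $B/n$ times a projection of rank $n$.

**Theorem 3 (Attracting uniform configurations).** *For any exponents and weight, consider the conditions*
$$h(0)<h(B/n)\quad(\text{omitted if }n=d),\qquad h'(B/n)<0\quad(\text{omitted if }n=1).$$
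*If they hold, every trajectory that starts in some neighborhood of $\mathcal U_n$ in $\mathcal M$ converges to a point of $\mathcal U_n$. If one of them is strictly reversed, only a null set of initial conditions leads to a limit in $\mathcal U_n$.*

For $\tau,\Delta\tau>0$ and $2\le n<\min(B,d)$, both conditions hold at small $\epsilon$ whenever
$$\beta^{1/\Delta\tau}<n<\big(\beta(1+\Delta\tau/\tau)\big)^{1/\Delta\tau}.$$
If this interval contains an integer $n\ge2$, the bound of Theorem 2 is therefore attained to within one for large $B$ and $d$ and small $\epsilon$.

**Theorem 4 (Reverse order).** *Let $\Delta\tau<0$. If $h(0)>h(B)$, only a null set of initial conditions leads to a limit of rank below $\min(B,d)$. If $h(0)<h(B)$, a non-empty open set of initial conditions leads to limits of rank one.*

At $\beta=1$ and small $\epsilon$, the first case holds for $\tau+\Delta\tau>1$ and the second for $\tau+\Delta\tau<1$. This follows from the expansions $h(0)\sim-\epsilon^{\tau+\Delta\tau}$ and $h(B)\sim\Delta\tau(d-1)\epsilon$, which appear in Appendix E.1 of DMR. Theorems 2 to 4 are proved in Appendix C.

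## 4 COMPARISON WITH REPORTED EXPERIMENTS

We ran no experiments. DMR reports effective ranks on STL-10 with $B=256$, $d=2048$ and $\epsilon=10^{-4}$.

**Three runs with $\tau>0$ agree with the theorems.** At $\beta=1$, Theorem 2 gives rank one at exponents $(1,2)$ and rank at most four at $(1/2,1)$. The reported values are 1 and 2. At $(1,2)$ with $\beta=20$, the conditions of Theorem 3 hold exactly for $17\le n\le33$, and the reported value is 30.

**A fixed batch does not explain every run.** At $(0,1)$, Theorem 1 gives rank 256 for both weights, whereas the reported values are 57 and 587. The weighted run at $(1/2,1)$ has a mean effective rank above $2B$. Training resamples the batch and updates a shared encoder, and (1) models neither effect.

## 5 CONCLUSION

At exponent zero, a batch at least as large as the dimension almost surely avoids collapse. Convergence to a balanced configuration is a stronger property, and it holds for all weights exactly at the non-exceptional sizes. At positive exponents in forward order, the unweighted flow almost surely ends at a rank bounded independently of the batch size and the dimension. Appendix D records what remains undecided.

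## A NOTATION AND TOOLS

### A.1 Coordinates

We use the Euclidean metric in the coordinates $(u_i,v_i)$. The manifold $\mathcal M$ is given by $|u_i|^2+|v_i|^2=1$ and $u_i\cdot v_i=0$. A variation $Y=(a_i,b_i)_i$ of $(u_i,v_i)_i$ is tangent exactly when
$$u_i\cdot a_i+v_i\cdot b_i=0,\qquad u_i\cdot b_i+v_i\cdot a_i=0.$$
Its first-order effect on $S$ is
$$S_Y=\sum_i(u_ia_i^\top+a_iu_i^\top+v_ib_i^\top+b_iv_i^\top).$$
The vector field $f$ of (1) is the tangential part of $(h(S)u_i,-(P+Q)v_i)_i$. Explicitly,
$$\dot u_i=h(S)u_i+\mu_iu_i+\omega_iv_i,\qquad \dot v_i=-(P+Q)v_i+\mu_iv_i+\omega_iu_i,\tag{2}$$
where $\mu_i=-u_i^\top h(S)u_i+v_i^\top(P+Q)v_i$ and $\omega_i=2u_i^\top Qv_i$. The field is analytic because $\epsilon>0$. It is equivariant under orthogonal maps of $\mathbb R^d$, and it leaves $\mathcal A$ invariant.

### A.2 Cited results

**(T1) Unstable equilibria.** For a smooth flow on a compact manifold, consider the equilibria whose linearization has an eigenvalue of positive real part. Only a null set of initial conditions leads to a limit among them. This is Theorem 2 of Lee et al. (2019) applied to the time-one map. The equilibria need not be isolated.

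**(T2) Łojasiewicz (1965).** If $V$ is analytic, then near any point $x$ we have $|V-V(x)|^{1-\alpha}\le C|\nabla V|$ for some $C$ and some $\alpha\in(0,1)$.

**(T3) Prescribed lengths.** Finitely many numbers in $[0,s]$ with sum $ns$ are the squared lengths of vectors $x_i\in\mathbb R^n$ with $\sum_ix_ix_i^\top=sI$. This is the Schur–Horn theorem for a projection (Horn, 1954). In particular $\mathcal U_n\neq\emptyset$.

**(T4) Trace functions** (Bhatia, 1997). Let $\phi$ be analytic and put $g=\phi'$. The gradient of $\operatorname{tr}\phi(S)$ is $g(S)$. In an eigenbasis of $S$ with eigenvalues $\sigma_j$, its second derivative along a symmetric $Z$ is $\sum_{j,l}g[\sigma_j,\sigma_l]Z_{jl}^2$. Here $g[\cdot,\cdot]$ is the divided difference, with $g[s,s]=g'(s)$. In particular $\operatorname{tr}\phi$ is convex when $g$ is increasing.

### A.3 Convergence

The next lemma is the usual finite-length argument (Absil et al., 2005; Absil & Kurdyka, 2006).

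**Lemma 1.** *Let $V$ be analytic on $\mathcal M$, let $G\ge0$ be a function, and consider*
$$\dot V\le-cG^2,\qquad|\nabla V|\le CG,\qquad|f|\le CG,\tag{3}$$
*with constants $c,C>0$.*

*(i) A trajectory along which (3) holds converges.*

*(ii) If (3) holds near a local minimizer $x$ of $V$, then trajectories that start close enough to $x$ stay in any prescribed neighborhood of $x$, and they converge to points with $V=V(x)$.*

*Proof.* In (i), let $x$ be an accumulation point. In both parts, $V\ge V(x)$ on the trajectory while it is near $x$. If equality is reached, (3) makes the trajectory stationary. Otherwise (T2) and (3) show that $(V-V(x))^\alpha$ decreases at rate at least $c'|f|$ near $x$, for some $c'>0$. The length traveled there is thus at most the starting value of $(V-V(x))^\alpha/c'$. A trajectory that comes close enough to $x$ therefore stays near $x$ and has finite length. In (ii), $f=0$ at the limit, so (3) gives $\nabla V=0$, and (T2) gives $V=V(x)$. □

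## B THE POSITIVE AT EXPONENT ZERO

Here $P=I$ and $q$ is strictly increasing. Let $\phi'=q$. Since $(u_i,v_i)$ is a normal direction, $f=-\nabla E$ for
$$E=\tfrac12\operatorname{tr}\phi(S)+\sum_i|v_i|^2.$$
By Lemma 1 with $G=|\nabla E|$, every trajectory converges. By (T1), almost every limit is a *second-order point*, meaning a critical point of $E$ with positive semidefinite Hessian. We now classify these points.

### B.1 Heights and a dimension count

At a critical point, (2) gives, with $\kappa_i=\mu_i+1$,
$$Qu_i=\kappa_iu_i+\omega_iv_i,\qquad(Q+2)v_i=\kappa_iv_i+\omega_iu_i.\tag{4}$$
On tangent vectors, the Hessian of $E$ is that of its Lagrangian:
$$\mathsf H[Y]=\tfrac12\sum_{j,l}q[\sigma_j,\sigma_l](S_Y)_{jl}^2+\sum_i\Big(a_i^\top(Q-\kappa_i)a_i+b_i^\top(Q+2-\kappa_i)b_i-2\omega_i\,a_i\cdot b_i\Big).\tag{5}$$

**Lemma 2.** *At a second-order point, every $\omega_i$ is zero.*

*Proof.* By (4), $u_i^\top Qv_i=\omega_i|v_i|^2=\omega_i|u_i|^2$. If $\omega_i\ne0$, then $|u_i|^2=|v_i|^2=\frac12$. The variations $Y=(v_i,-u_i)$ and $Y'=(u_i,-v_i)$ of pair $i$ alone are then tangent, and $S_Y=0$. Formula (5) gives $\mathsf H[Y]=0$, and its polarization gives $\mathsf H(Y,Y')=2\omega_i\neq0$. A semidefinite form cannot have these values. □

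Fix a second-order point. Call the $2B$ labeled vectors $u_i,v_i$ its *components*, zero vectors included. Give $u_i$ the *height* $\kappa_i$ and $v_i$ the height $\kappa_i-2$. By Lemma 2, a component of height $\kappa$ lies in $\mathcal E(\kappa)=\ker(Q-\kappa)$. Let $n(\kappa)$ be the dimension of this space, and let $N(\kappa)$ be the number of components of height $\kappa$. The height is *crowded* if $N(\kappa)>n(\kappa)$.

If $\kappa$ is an eigenvalue of $Q$, then $S$ equals $s(\kappa):=q^{-1}(\kappa)$ on $\mathcal E(\kappa)$. The components $x$ of height $\kappa$ therefore satisfy
$$|x|^2\le s(\kappa),\qquad\sum_x|x|^2=n(\kappa)s(\kappa).\tag{6}$$
If the height $\kappa$ of a component $x$ is not crowded, then $n(\kappa)\ge N(\kappa)\ge1$. So $\kappa$ is an eigenvalue, and (6) forces
$$|x|^2=s(\kappa).\tag{7}$$
If also $s(\kappa)>0$, the components of that height form an orthogonal basis of $\mathcal E(\kappa)$.

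**Lemma 3 (Dimension count).** *Let $\kappa$ be crowded, and let $\kappa'<\kappa$ be an eigenvalue of $Q$. Then $\kappa'=\kappa-2$. Moreover, the number $m$ of pairs with $\kappa_i=\kappa$ and $|u_i|\le|v_i|$ satisfies*
$$m\ge n(\kappa')\big(N(\kappa)-n(\kappa)\big).$$

*Proof.* We build a space of tangent vectors on which the second sum in (5) is negative definite, and on which $S_Y$ is supported on the off-diagonal blocks between $\mathcal E(\kappa)$ and $\mathcal E(\kappa')$. The map $Y\mapsto S_Y$ is injective on such a space, since a non-zero element of its kernel would have $\mathsf H[Y]<0$. The space therefore has dimension at most $n(\kappa)n(\kappa')$. Each pair has at most one component of height $\kappa$, so we can treat the pairs separately.

If $\kappa'\ne\kappa-2$, vary each component of height $\kappa$ by an arbitrary vector of $\mathcal E(\kappa')$. This vector is orthogonal to both components of the pair, so the variation is tangent. It contributes $\kappa'-\kappa<0$ times its squared length. The space has dimension $N(\kappa)n(\kappa')$, which is too large.

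If $\kappa'=\kappa-2$, the same variation works for each $v_i$ of height $\kappa$. For a $u_i$ of height $\kappa$, there are two cases.

- If $|u_i|>|v_i|$, take any $a_i\in\mathcal E(\kappa')$ and put $b_i=-(v_i\cdot a_i)u_i/|u_i|^2$. This is tangent, and it contributes $2|b_i|^2-2|a_i|^2$, which is negative for $a_i\neq0$.
- If $|u_i|\le|v_i|$, take $a_i\in\mathcal E(\kappa')\cap v_i^\perp$ and $b_i=0$. This loses one dimension.

Hence $N(\kappa)n(\kappa')-m\le n(\kappa)n(\kappa')$. □

### B.2 Second-order points

**Proposition 1.** *A second-order point that is not balanced has $d<2B$. Its two smallest distinct eigenvalues $s_0<s_1$ of $S$ satisfy*
$$\underline s\le s_0<s_1\le\overline s,\qquad s_0\ge\tfrac12,\qquad q(s_1)-q(s_0)=2.$$

*Proof.* Let $\kappa_*$ be the smallest eigenvalue of $Q$, and put $n_0=n(\kappa_*)$ and $s_0=s(\kappa_*)$.

**Case I: no height above $\kappa_*$ is crowded.** We show that the point is balanced. A component of height $\kappa$ has squared length $s(\kappa)>s_0$ if $\kappa>\kappa_*$, at most $s_0$ if $\kappa=\kappa_*$, and zero if $\kappa<\kappa_*$.

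Suppose first that every $\kappa_i\le\kappa_*$. Then every $v_i$ vanishes, and the $u_i$ are unit vectors in $\mathcal E(\kappa_*)$. Thus $s_0>0$, so $S$ is invertible and the $u_i$ span $\mathbb R^d$. This is case (a) of Definition 1.

Otherwise let $\kappa=\max_i\kappa_i>\kappa_*$. If $\kappa_i=\kappa>\kappa_j$, then $|u_i|>|u_j|$ and $|v_i|\ge|v_j|$, which contradicts the normalization. So every $\kappa_i$ equals $\kappa$. The $u_i$ form an orthogonal basis of the proper subspace $\mathcal E(\kappa)$, which gives $B<d$. Write $|u_i|^2=1-t$.

If $t=0$, then $s_0=0$, and the zero components $v_i$ have height at most $\kappa_*$. This says $q(1)-2\le q(0)$, which is case (b).

If $t>0$, the $v_i$ span $\mathcal E(\kappa-2)$, whose dimension $r$ is at most $\min(B,d-B)$. If $\kappa-2>\kappa_*$, this height is not crowded, so $r=B$. If $\kappa-2=\kappa_*$, then $S$ is invertible, so $r=d-B$. In both cases $r=\min(B,d-B)$, and (6) gives $q(1-t)-q(Bt/r)=2$. This implies $q(1)-q(0)>2$, and we are in case (c).

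**Case II: some height above $\kappa_*$ is crowded.** By Lemma 3, the only such height is $\kappa_*+2$, and $Q$ has no eigenvalue in $(\kappa_*,\kappa_*+2)$. Put $n_1=n(\kappa_*+2)$ and $N_1=N(\kappa_*+2)$. Each of the $m$ pairs in Lemma 3 has $v_i\in\mathcal E(\kappa_*)$ and $|v_i|^2\ge\frac12$. Therefore
$$2n_0s_0\ge m\ge n_0(N_1-n_1)\ge n_0,\tag{8}$$
and $s_0\ge\frac12$.

Call pair $i$ *low*, *middle* or *high* according as $\kappa_i$ is below, equal to or above $\kappa_*+2$. A low pair has $v_i=0$, and its $u_i$ is a unit vector in $\mathcal E(\kappa_*)$. A high pair has $|u_i|^2=s(\kappa_i)$ by (7). Since $S$ is invertible, every eigenvalue of $Q$ is the height of some component. So (7) also gives $s(\kappa)\le1$ for every eigenvalue $\kappa>\kappa_*+2$.

We claim that $n_1\ge1$. Otherwise the middle pairs, which exist by (8), have $u_i=0$, and so $s_0\ge1$. No larger eigenvalue is then possible, so $n_0=d\ge2$. This contradicts $N_1\ge m\ge n_0N_1>0$. We may thus put $s_1=s(\kappa_*+2)$, and $q(s_1)-q(s_0)=2$.

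*Subcase $s_1>1$.* There is no larger eigenvalue and no high pair. Hence $d=n_0+n_1$, and $N_1$ counts the middle pairs. By (6) and (8),
$$n_1<n_1s_1\le N_1-\frac m2\le N_1-\frac{n_0}2(N_1-n_1).$$
This forces $n_0=1$. Then $n_1=d-1$ and $B\ge N_1\ge d$. Adding the contribution of the low pairs to $\mathcal E(\kappa_*)$, we get
$$s_0\ge\frac m2+(B-N_1)\ge\frac{B-d+1}2=\underline s,\qquad s_1=\frac{B-s_0}{d-1}\le\overline s.$$

*Subcase $s_1\le1$.* Now $s_0<1$, so no pair is low. All eigenvalues of $S$ are at most one, so $B=\operatorname{tr}S<d$.

A high pair has $|u_i|^2>s_1>\frac12$, hence $|v_i|^2<s_0$. The height of $v_i$ exceeds $\kappa_*$, so by (7) it must be crowded, and it equals $\kappa_*+2$. Every pair thus has exactly one component of that height, and $N_1=B$. Since $s_0<1$, (8) gives $n_1=B-1$.

Let $l$ be the number of high pairs. Their $u_i$ form a basis of $\mathcal E(\kappa_*+4)$, so $d=n_0+(B-1)+l$. It follows that
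$$k+1=n_0+l\le m+l\le B,$$
and in particular $d<2B$.

Put $\delta=\sum_{i\text{ high}}(|u_i|^2-\frac12)\ge0$, and apply (6) at height $\kappa_*+2$. The high pairs contribute $l/2-\delta$. Some $n_0$ of the middle pairs contribute at most $\frac12$ each, and the remaining $B-k-1$ pairs contribute at most $s_1$ each. Thus
$$(B-1)s_1\le\frac{k+1}2-\delta+(B-k-1)s_1,$$
which says $s_1\le\overline s-\delta/k$. Finally, $s_0\ge\frac12$, $\operatorname{tr}S=B$ and $k\le B-1$ give
$$(k+1)s_0\ge n_0s_0+\frac l2=B-(B-1)s_1-\delta\ge B-(B-1)\overline s=(k+1)\underline s.\qquad\square$$

### B.3 Exceptional sizes and their attractors

Let $d<2B$. In this subsection, put $(n_1,n_0)=(d-1,1)$ if $B\ge d$, and $(n_1,n_0)=(B-1,k+1)$ if $B<d$. In both cases $\underline s>0$, and
$$n_0+n_1=d,\qquad n_1\overline s+n_0\underline s=B,\qquad Bn_0-(k+1)=n_0n_1.\tag{9}$$
The inequalities $\underline s<\overline s$, $\underline s<B/d$ and $\overline s>B/d$ are therefore equivalent. In both cases they reduce to
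$$B(k-1)<k(k+1).$$
This always holds for $k\le1$. For $k\ge2$ it reads $B-k<2+2/(k-1)$, which means $B-k\le2$ or $(B,k)=(5,2)$. Since $B-k=\min(d,2B-d)$, a size is exceptional exactly when $d<2B$ and $\underline s<\overline s$.

**Proposition 2.** *If $\beta>\beta_c$, then $E$ has a local minimizer at which $k+1$ pairs have negative cosine and the others have positive cosine.*

*Proof.* **Construction.** We have $q(\overline s)-q(\underline s)>2$. By the intermediate value theorem, there are
$$\underline s<s_0<B/d<s_1<\overline s\quad\text{with}\quad n_1s_1+n_0s_0=B,\quad q(s_1)-q(s_0)=2.$$
We choose the lengths as follows, always with $|u_i|^2+|v_i|^2=1$.

- If $B\ge d$, give $d-1$ pairs $v_i=0$, and give $k+1$ pairs $|v_i|^2=s_0/(k+1)$. This number lies in $(\frac12,1)$, because $\underline s<s_0<B/d\le k+1$. Here $s_1>1$.
- If $B<d$, give $B-k-1$ pairs $|u_i|^2=s_1\in(\frac12,1)$, and give $k+1$ pairs $|u_i|^2=ks_1/(k+1)<\frac12$. Here the largest value of $|v_i|^2$ occurs $n_0$ times.

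In both cases $\sum|u_i|^2=n_1s_1$ and $\sum|v_i|^2=n_0s_0$, with $|u_i|^2\le s_1$ and $|v_i|^2\le s_0$. Split $\mathbb R^d=\mathcal E_1\oplus\mathcal E_0$ orthogonally, with dimensions $n_1,n_0$ and projections $P_1,P_0$. By (T3) there are $u_i\in\mathcal E_1$ and $v_i\in\mathcal E_0$ of these lengths with $\sum u_iu_i^\top=s_1P_1$ and $\sum v_iv_i^\top=s_0P_0$. This configuration has the required cosines, and $Q=q(s_0)I+2P_1$.

**A quadratic form.** For $a_i\in\mathcal E_0$ and $b_i\in\mathcal E_1$, put $A(a,b)=\sum_i(|b_i|^2-|a_i|^2)$. We claim that $A$ is positive definite on the solutions of
$$u_i\cdot b_i+v_i\cdot a_i=0\quad(1\le i\le B),\qquad\sum_i(u_ia_i^\top+b_iv_i^\top)=0.\tag{10}$$

Let $T$ be the space defined by the first $B$ equations. Its $i$th factor is the $A$-orthogonal complement of $(-v_i,u_i)$, a vector with $A$-value $|u_i|^2-|v_i|^2\ne0$. So $A$ is non-degenerate on this factor. Its negative index there is $n_0$ if the cosine is positive, and $n_0-1$ otherwise. By (9), the negative index on $T$ is $n_0n_1$.

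For each linear map $L:\mathcal E_0\to\mathcal E_1$, the vector $R_L=(L^\top u_i,-Lv_i)_i$ lies in $T$, and $A(R_L)=(s_0-s_1)\|L\|_F^2$. These vectors form a negative definite subspace of dimension $n_0n_1$. Hence $A$ is positive definite on its $A$-orthogonal complement in $T$. The pairing of $R_L$ with $(a,b)$ is $-\langle L,\sum_i(u_ia_i^\top+b_iv_i^\top)\rangle$, so this complement is the solution space of (10). This proves the claim.

The claim persists when $(u,v)$ in (10) is replaced by a nearby $(\tilde u,\tilde v)\in\mathcal E_1^B\times\mathcal E_0^B$. Otherwise, unit solutions with $A\le0$ would accumulate at such a solution of (10).

**Local minimality.** Take a nearby configuration $(u',v')$, with matrix $S'$ and energy $E'$. Since $s_0\neq s_1$, a rotation close to the identity makes $S'$ preserve $\mathcal E_1$ and $\mathcal E_0$, and it does not change $E'$. After this rotation, write
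$$u_i'=\tilde u_i+a_i,\qquad v_i'=\tilde v_i+b_i,\qquad\tilde u_i,b_i\in\mathcal E_1,\quad\tilde v_i,a_i\in\mathcal E_0.$$
The identities $u_i'\cdot v_i'=0$ and $P_1S'P_0=0$ are exactly (10) for $(\tilde u,\tilde v)$. Convexity of $\operatorname{tr}\phi$ and $\operatorname{tr}S'=\operatorname{tr}S$ now give
$$\begin{aligned}E'-E&\ge\operatorname{tr}P_1(S'-S)+\sum_i(|v_i'|^2-|v_i|^2)\\&=\sum_i\big(|\tilde u_i|^2+|\tilde v_i|^2+2|b_i|^2-1\big)=A(a,b)\ge0.\qquad\square\end{aligned}$$

### B.4 Proof of Theorem 1

Every trajectory converges, and almost every limit is a second-order point.

Balanced configurations satisfy part 1. Any other second-order point has full rank and $d<2B$, by Proposition 1. If $B\ge d$, its smallest eigenvalue satisfies $s_0\ge(B-d+1)/2\ge B/(2d)$. If $B<d$, then $0<s_0<s_1\le\overline s\le1$ gives $q(1)-q(0)>2$, and the rank is $d=\min(2B,d)$. This proves part 1.

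A second-order point that is not balanced requires $d<2B$, $\underline s<\overline s$ and $q(\overline s)-q(\underline s)\ge2$. The size is then exceptional and $\beta\ge\beta_c$, which proves part 2.

For part 3, apply Lemma 1(ii) to the minimizer of Proposition 2, using a neighborhood in which no cosine changes sign. □

## C GENERAL EXPONENTS

### C.1 Convergence from alignment

Let $H'=h$, and put $W=-\frac12\operatorname{tr}H(S)$ and $D=\sum_i|v_i|^2$. From (2),
$$v_i\cdot\dot v_i=-v_i^\top\Big(|u_i|^2(P+Q)+\big(u_i^\top h(S)u_i\big)I\Big)v_i.\tag{11}$$

**Lemma 4.** *Let $\gamma>0$. Wherever $\dot D\le-\gamma D$, the functions $V=W+3D/\gamma$ and $G=(|\nabla W|^2+D)^{1/2}$ satisfy (3).*

*Proof.* We have $P+Q=2P-h(S)$, so $f+\nabla W$ is the tangential part of $(0,-2Pv_i)_i$. Since $\|P\|\le1$, its norm is at most $2\sqrt D$. Hence $\dot W\le-\frac12|\nabla W|^2+2D$, and $\dot V\le-\frac12|\nabla W|^2-D$. The other two bounds follow from $|\nabla D|\le2\sqrt D$ and $|f|\le|\nabla W|+2\sqrt D$. □

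### C.2 Unstable equilibria

Call an equilibrium *unstable* if its linearization has an eigenvalue of positive real part.

**Lemma 5.** *Suppose an aligned equilibrium is not unstable for the flow on $\mathcal A$. Then (i) $h$ takes a single value on the positive eigenvalues of $S$, and (ii) every positive eigenvalue $s$ with $h'(s)>0$ is simple.*

*Proof.* On $\mathcal A$ the flow is the gradient flow of $W$. At the equilibrium, $h(S)u_i=\eta_iu_i$ for some scalars $\eta_i$. By (T4), every variation $Y=(a_i,0)_i$ with $a_i\perp u_i$ satisfies
$$-\tfrac12\sum_{j,l}h[\sigma_j,\sigma_l](S_Y)_{jl}^2+\sum_ia_i^\top(\eta_i-h(S))a_i\ge0.\tag{12}$$

(i) Suppose that two values $\eta<\eta'$ occur among the $\eta_i$. The spans $\mathcal F$ and $\mathcal F'$ of the corresponding $u_i$ are orthogonal and $S$-invariant.

Assume the $u_i$ in $\mathcal F$ satisfy a non-trivial relation $\sum w_iu_i=0$. Take a unit $e'\in\mathcal F'$, and put $a_i=w_ie'$ for these indices and $a_i=0$ for the others. Then $S_Y=0$, and (12) fails.

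So these $u_i$ are independent, and the mean eigenvalue of $S$ on $\mathcal F$ is one. The mean on $\mathcal F'$ is at least one. Choose unit eigenvectors $e\in\mathcal F$ and $e'\in\mathcal F'$ with eigenvalues $s\le1\le s'$. Since $h(s)=\eta<\eta'=h(s')$, we have $s<s'$ and $h[s,s']>0$. For $a_i=(u_i\cdot e)e'$, we get $S_Y=s(ee'^\top+e'e^\top)$. Both terms of (12) are then negative, a contradiction.

Thus all $\eta_i$ agree. The $u_i$ span the range of $S$, which gives (i).

(ii) Suppose the eigenspace of $s$ has dimension at least two. Some $u_i$ has a non-zero projection $x$ onto it. Vary only this $u_i$, by a unit vector of the eigenspace orthogonal to $x$. By (i), the second sum in (12) vanishes, and so do the divided differences between distinct positive eigenvalues. The left side of (12) equals $-h'(s)|x|^2<0$, a contradiction. □

**Lemma 6.** *Consider an equilibrium in $\mathcal M$, aligned or not, of rank below $\min(B,d)$. If $h(0)>h(s)$ for every positive eigenvalue $s$ of $S$, the equilibrium is unstable.*

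*Proof.* Take a unit $e\in\ker S$. The reflection $I-2ee^\top$ fixes the equilibrium and commutes with the flow. The linearization therefore preserves the space of variations $(x_ie,y_ie)_i$, which we identify with $\mathbb R^{2B}$.

Let $\mathcal K$ be the subspace where $\sum_i(x_iu_i+y_iv_i)=0$, and let $\Pi$ be the orthogonal projection onto it. On $\mathcal K$ we have $S_Y=0$. By (2), the linearization there agrees with the symmetric block-diagonal matrix $K$ with blocks
$$\begin{pmatrix}h(0)+\mu_i&\omega_i\\\omega_i&\mu_i-p(0)-q(0)\end{pmatrix}.$$
An element of $\mathcal K^\perp$ has the form $(w\cdot u_i,w\cdot v_i)_i$ with $w\perp e$. It is the velocity of the rotation generated by $ew^\top-we^\top$, so the linearization annihilates it. The linearization on $\mathbb R^{2B}$ is thus $K\Pi$, whose non-zero eigenvalues are those of $\Pi K\Pi$.

The vectors $u_i$ and $v_i$ lie in the range of $S$, so
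$$\mu_i=-u_i^\top h(S)u_i-v_i^\top h(S)v_i+2v_i^\top Pv_i>-h(0).$$
The rank is below $B$, so some $x\ne0$ satisfies $\sum x_iu_i=0$. Then $(x,0)\in\mathcal K$, and the quadratic form of $K$ at this vector is $\sum_i(h(0)+\mu_i)x_i^2>0$. Hence $\Pi K\Pi$ has a positive eigenvalue. □

### C.3 Proof of Theorem 2

Let $\beta\le1$, so that $h\ge0$. By (11), every $|u_i|$ is non-decreasing. Almost every initial condition has all $u_i\ne0$. Along its trajectory, $\dot D\le-\gamma D$ with $\gamma=2p(0)\min_i|u_i(0)|^2$. Lemmas 4 and 1 give convergence to an aligned equilibrium.

Since $\mathcal A$ is invariant, an equilibrium that is unstable in $\mathcal A$ is also unstable in $\mathcal M$. By (T1), almost every limit therefore satisfies the conclusions of Lemma 5. For arbitrary $\beta$ and initial conditions in $\mathcal A$, we have $D\equiv0$, and the same argument applies with (T1) on $\mathcal A$.

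As a function of $\lambda$, the thrust has positive derivative below
$$\lambda^\star=\big(\beta(1+\Delta\tau/\tau)\big)^{-1/\Delta\tau}$$
and negative derivative above it. Let the limit have rank $n$. By Lemma 5, at most one of the $n$ eigenvalues of $F$ on the range of $S$ lies below $\lambda^\star$, and those at or above $\lambda^\star$ are equal. Since $F\succ0$ has trace one, $(n-1)\lambda^\star<1$. This gives $n\le\lceil1/\lambda^\star\rceil$.

At exponents $(1,2)$ with $\beta=1$, we have $h=\lambda-\lambda^2$ and $n\le2$. If $n=2$, Lemma 5 requires these two eigenvalues of $F$ either to sum to one, or to be equal and at least $\frac12$. Both options are impossible for $d\ge3$, because the other eigenvalues of $F$ are positive. □

### C.4 Proof of Theorem 3

Assume the conditions, and put $\eta=h(B/n)$. We first show that $(B/n,\dots,B/n,0,\dots,0)$ is a strict local maximizer of $\sum_jH(\sigma_j)$ on the simplex $\{\sigma\ge0:\sum_j\sigma_j=B\}$. On this simplex we may replace $H(s)$ by $H(s)-\eta s$. If $n<d$, the new function has negative slope at zero. If $n\ge2$, it has a strict local maximum at $B/n$, which settles this case. If $n=1$, moving a small total mass $\delta$ to the empty coordinates loses at least a constant times $\delta$ and gains only $O(\delta^2)$.

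At a point of $\mathcal U_n$, the matrix in (11) is $P+Q+\eta I$. Its eigenvalue on the range of $S$ is $2p(B/n)>0$. If $n<d$, its eigenvalue on the kernel is $p(0)+q(0)+\eta>2p(0)>0$. Hence $\dot D\le-\gamma D$ nearby, for some $\gamma>0$.

The point is thus a local minimizer of $V=W+3D/\gamma$, and nearby points with the same value of $V$ lie in $\mathcal U_n$. Lemmas 4 and 1(ii) prove the first assertion.

If $n<d$ and $h(0)>h(B/n)$, every point of $\mathcal U_n$ is unstable by Lemma 6. If $n\ge2$ and $h'(B/n)>0$, the same holds by Lemma 5(ii). The second assertion now follows from (T1). □

### C.5 Proof of Theorem 4

For $\Delta\tau<0$, the derivative
$$\frac{dh}{d\lambda}=\lambda^{\tau+\Delta\tau-1}\big(\tau\lambda^{-\Delta\tau}-\beta(\tau+\Delta\tau)\big)$$
has one positive zero, at which it changes from negative to positive. So $h(s)<\max\{h(0),h(B)\}$ for $0<s<B$.

If $h(0)>h(B)$, then $h(0)>h(s)$ on $(0,B]$. By Lemma 6, every equilibrium of rank below $\min(B,d)$ is unstable. The limit of a convergent trajectory is an equilibrium, so (T1) gives the first assertion. If $h(0)<h(B)$, apply Theorem 3 with $n=1$. □

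## D LIMITATIONS

**Equality cases.** We do not decide whether almost every limit is balanced at $\beta=\beta_c$, although part 1 of Theorem 1 still holds there. The equality cases of Theorems 3 and 4 are also left open.

**Trajectories without a limit.** For unaligned initial conditions with $\tau>0$, we prove almost sure convergence only when $\Delta\tau>0$ and $\beta\le1$. In the other cases, the null-set statements concern convergent trajectories. They do not exclude other long-time behavior near the degenerate set.

**The model.** As in Corollary 1 of DMR, the representations are free points and the memory is their current second moment. Encoder parameters, resampled batches, learned memories and the softmax family are not covered.
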